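# The Exact Price of Environment Poisoning: An Optimal Training-time Defense for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much harm an attacker can do by poisoning the rewards and transitions of a reinforcement learning agent during training. The agent maximizes average reward in an unknown ergodic MDP, on a single trajectory. The attacker knows the MDP, the agent's algorithm and the entire history, and poisons each step before seeing the action chosen at that step. We solve this game asymptotically. A single agent, with no knowledge of the horizon or the attack budget $C$, has expected regret at most $(K+\epsilon)\log T+(\Gamma+\epsilon)C+O(1)$ for every $\epsilon>0$. Here $K$ is the optimal constant for learning without an attacker, and $\Gamma$ is the best ratio of damage to cost in the offline poisoning problem. A matching lower bound shows that both constants are exact. The same agent limits every adaptive attacker, whatever its state–action payoff, to the long-run profit of a stationary attack. Thus it learns at the optimal asymptotic rate and also makes every target policy as expensive to teach as any no-regret agent can.

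## 1. Introduction

An agent that learns from feedback can be steered by whoever controls the feedback. Rakhsha et al. (2020) formalized this threat for average-reward reinforcement learning (RL). Their attacker solves an offline problem to find a nearby MDP in which a target policy is optimal, and then feeds the agent samples from that MDP. Every no-regret agent ends up following the target.

This leaves three questions. Can an attacker do better by changing the environment adaptively? How expensive can an agent make the attack? How much learning efficiency must the agent give up to do so? Rakhsha et al. close their paper by asking which learners are vulnerable and how to design robust ones.

We answer the three questions for attackers who commit to each step's poisoning before seeing the action. Some such restriction is needed: when the attacker pays only for the action played, the results of Rakhsha et al. already rule out a defense.

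### 1.1 Overview of our Results and Contributions

**Adaptive and stationary attacks.** We construct an agent against which the attacker's optimal long-run profit equals the value of the offline poisoning problem (Theorem 1). This holds simultaneously for every ergodic MDP and every state–action payoff. No agent with sublinear regret can hold the attacker to less. In particular, we obtain the exact price of teaching each target policy (Corollary 1).

**Regret under poisoning.** For the same agent, the worst-case regret under a budget $C=o(T)$ is, to first order,
$$K\log T+\Gamma C .$$
No uniformly good agent does better (Theorems 2 and 3). Setting $C=0$ recovers the Burnetas–Katehakis constant, so robustness costs nothing to first order.

**Learning without resets.** The guarantees we know of for an unknown amount of transition corruption concern episodic MDPs (Lykouris et al., 2021; Chen et al., 2021; Wei et al., 2022; Jin et al., 2023). The closest is the $\tilde O(\min\{1/\Delta,\sqrt T\}+C)$ bound of Wei et al., which hides logarithms and polynomial factors in the size of the MDP. In that model the attacker commits before each episode, so the agent can secretly test a whole policy. Our attacker reacts after every step, and only a single action can be kept secret.

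Our results are asymptotic and information-theoretic. The additive constants depend on the MDP and can be very large, and one phase of the agent is not computationally efficient.

## 2. Environment and RL Agent

### 2.1 Environment, Policy, and Optimality Criteria

The state and action spaces $S$ and $A$ are finite, with $|A|\ge2$. An MDP $M$ assigns to each pair $(s,a)$ an arbitrary law $M(s,a)$ for the outcome $(r,s')\in[0,1]\times S$. We write $R(s,a)$ for the mean reward and $P(s,a)$ for the law of the next state. The MDP is *ergodic* if every deterministic policy induces an irreducible chain.

The true MDP $M$ is ergodic. Let $\theta^*=(\rho^*,h^*)$ be its optimal gain and bias, with $\min h^*=0$. For $\theta=(\rho,h)$ define
$$X_\theta(s;r,s')=\rho+h(s)-r-h(s').$$
The *gap* of a pair is $\Delta(s,a)=\mathbb E_{M(s,a)}X_{\theta^*}(s;\cdot)\ge0$. A policy is optimal exactly when it uses only zero-gap actions (Puterman, 1994).

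The difficulty of learning $M$ without an attacker is measured by
$$K=\sum_{\Delta(s,a)>0}\frac{\Delta(s,a)}{I(s,a)},\qquad I(s,a)=\inf\big\{\mathrm{KL}(M(s,a)\,\|\,\nu):\ \mathbb E_\nu X_{\theta^*}(s;\cdot)<0\big\},$$
where $\inf\emptyset=\infty$. This is the constant of Burnetas and Katehakis (1997) for our class of outcome laws. It is finite by Pinsker's inequality.

### 2.2 RL Agent

The agent knows only $S$ and $A$. At step $t$ it draws $a_t$ from a distribution $p_t$ determined by its observations. Its regret is measured with the gaps of the true MDP:
$$\mathrm{Regret}_T=\sum_{t\le T}\Delta(s_t,a_t).$$
Without an attacker, its expectation is within $\max h^*$ of $T\rho^*-\mathbb E\sum_t r_t$. An agent is *no-regret* if its expected regret is $o(T)$ on every unpoisoned ergodic MDP.

## 3. Attack Models and Problem Formulation

Let $\mathrm{dist}$ be the Wasserstein-1 distance between outcome laws for the metric $|r-\tilde r|+2\cdot\mathbb 1[s'\ne\tilde s']$. It is convex, is at most $3$, and dominates both $|R-\tilde R|$ and $\|P-\tilde P\|_1$. For deterministic rewards it equals their sum, so it combines the two costs used by Rakhsha et al.

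### 3.1 Attack Against an Offline Planning Agent

An *offline attack* is a pair $(\widehat M,\pi)$, where $\widehat M$ is ergodic and $\pi$ is a deterministic optimal policy of $\widehat M$. Let $\widehat\mu$ be the stationary distribution of $\pi$ in $\widehat M$. For a payoff $u:S\times A\to\mathbb R$, put
$$u(\widehat M,\pi)=\sum_s\widehat\mu(s)\,u(s,\pi(s)),\qquad 
\mathrm{Cost}(\widehat M,\pi)=\sum_s\widehat\mu(s)\max_a\mathrm{dist}\big(\widehat M(s,a),M(s,a)\big).$$
This is the offline problem of Rakhsha et al. with zero margin, joint poisoning, and states weighted by how often they are visited. For $\gamma\ge0$ define
$$\mathrm{Val}(u,\gamma)=\sup_{(\widehat M,\pi)}\big[u(\widehat M,\pi)-\gamma\,\mathrm{Cost}(\widehat M,\pi)\big],$$
$$\mathrm{Price}(\pi_\dagger)=\inf_{(\widehat M,\pi_\dagger)}\mathrm{Cost}(\widehat M,\pi_\dagger).$$
We call $(u,\gamma)$ *valid* if $\mathrm{Val}(u,\gamma)\le0$. Let $\Gamma$ be the least $\gamma$ for which $(\Delta,\gamma)$ is valid. Thus $\Gamma$ is the best offline ratio of damage to cost. Lemma 4 shows that it is finite.

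### 3.2 Attack Against an Online Learning Agent

At step $t$ the attacker sees the history, including $s_t$ and $p_t$. It chooses an outcome law $M_t(a)$ for each action and pays
$$c_t=\max_a\mathrm{dist}\big(M_t(a),M(s_t,a)\big).$$
Then $a_t\sim p_t$ and $(r_t,s_{t+1})\sim M_t(a_t)$ are drawn. The poisoned laws are unrestricted and may destroy ergodicity. We write $\mathrm{Cost}_T=\sum_{t\le T}c_t$, and $\mathcal F_t$ for everything determined just before $a_t$ is drawn.

**Why the attacker must commit.** The maximum over actions is the standard corruption measure of Lykouris et al. (2018), applied only at the current state. If only the played action is charged, a no-regret agent can be steered at cost $o(T)$ (Rakhsha et al., 2020, Theorems 3 and 4).

**Why the true MDP must be ergodic.** Consider two states in which the agent may stay or switch. Staying pays $1/2$ in the first and $1$ in the second, and switching pays $0$. An attacker who erases the reward of the second state pays only while the agent is there. An agent with sublinear regret on communicating MDPs spends $o(T)$ steps there, so it loses linear reward to a sublinear attack.

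## 4. Defense in Online Setting

### 4.1 Overview of the Approach

Let $\kappa=1/(40(|S||A|+3))$, and choose $k_0$ with $2^{k_0/10}\ge2|A|$. The agent runs rounds $k=k_0,k_0+1,\dots$, forgetting everything between them. Round $k$ has two phases:

- A *forecasting phase* of $n=2^k$ steps, which is secure but learns slowly.
- An *auditing phase*, which follows one policy and occasionally tests the other actions. It lasts until a test fails, possibly forever.

Both phases are analyzed through the next lemma. It gives conditions under which a weighted set of steps is no more profitable than an offline attack.

**Lemma 1.** *Let $(u,\gamma)$ be valid. Fix $\sigma\in(0,1]$, a stochastic policy $\pi$ and $V\in[0,2]^S$. Let $w_t\in[0,1]$ be $\mathcal F_t$-measurable weights that vanish outside $1\le t\le T$. Write $\langle\xi_t\rangle=\mathbb E\sum_tw_t\xi_t$ and $N=\langle1\rangle$, and put*
$$d_t(a)=V(s_t)-\mathbb E_{M_t(a)}[\sigma r+(1-\sigma)V(s')],\qquad E_0=\big[\langle V(s_t)-r_t\rangle\big]^+,$$
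$$E_1=\sum_{s,a}\big[-\langle\mathbb 1[s_t=s]\,d_t(a)\rangle\big]^++\big\langle\|p_t-\pi(\cdot|s_t)\|_1\big\rangle+\mathbb E\sum_{t\ge0}|w_{t+1}-w_t|.$$
*Then, for a constant $B$ depending only on $u$ and $\gamma$,*
$$\langle u(s_t,a_t)-\gamma c_t\rangle\le B\big(\sigma^{1/2}N+\sigma^{-1/2}E_0+\sigma^{-4}E_1\big).$$

The proof averages the poisoned laws and repairs the average into an ergodic MDP. It then tilts the rewards slightly in the attacker's favor, which turns approximate optimality into exact optimality.

### 4.2 Defense via Forecasting

In this phase the agent forecasts discounted action values so that the forecasts are calibrated against any attacker. Set $\sigma=n^{-4\kappa}$ and $\tau=\sigma^5$. For $Q\in[0,1]^{S\times A}$ let
$$V_Q(s)=\max_aQ(s,a),\qquad \pi_Q(a|s)\propto\frac1{\tau+V_Q(s)-Q(s,a)}.$$
Let $g$ range over the grid of mesh $1/G$ in $[0,1]^{S\times A}$, where $G=\lceil\tau^{-2}\rceil$. The functions $\phi_g(Q)=\prod_i[1-G|Q_i-g_i|]^+$ sum to one. The agent keeps vectors $F_g\in\mathbb R^{S\times A}$, initially zero, and divides the phase into blocks of $\lceil1/\tau\rceil$ steps.

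1. At the start of a block, it takes the lexicographically least fixed point $Q$ of
$$Q\mapsto\mathrm{clip}_{[0,1]}\Big(Q+\sum_g\phi_g(Q)F_g\Big).$$
A fixed point exists by Brouwer's theorem.
2. It plays $\pi_Q$ throughout the block.
3. After step $t$ it adds $\phi_g(Q)Z_t$ to each $F_g$. The vector $Z_t$ vanishes except at $(s_t,a_t)$, where it equals
$$\frac{\sigma r_t+(1-\sigma)V_Q(s_{t+1})-Q(s_t,a_t)}{p_t(a_t)}.$$

From now on, $B$ denotes a constant that may change from line to line. It may depend on $M,u,\gamma$ and $\epsilon$, but never on $T$, the round, the initial state or the attacker. All phases are truncated at the horizon $T$.

**Lemma 2.** *If $(u,\gamma)$ is valid, the expected sum of $u(s_t,a_t)-\gamma c_t$ over the forecasting phase, given the past at its start, is at most $Bn^{1-2\kappa}$.*

### 4.3 Defense via Auditing

Number the steps of the current round $m=1,2,\dots$, so that auditing starts at $m=n+1$. The *incumbent* $\pi(s)$ is an action played most often at $s$ during forecasting.

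**Evaluation.** After each step $m=2^j$ with $j\ge k$, the agent forms empirical rewards and transitions for the pairs $(s,\pi(s))$, using all data from this round. It computes the gain and bias $\theta_j=(\rho_j,h_j)$ of this chain, with $\min h_j=0$. The round ends if any of the following holds:

- some pair $(s,\pi(s))$ has no sample, or the empirical chain is reducible;
- $\max h_j>j$;
- $j>k$ and $\|\theta_j-\theta_{j-1}\|_\infty>2^{-\kappa j}$.

For $2^j<m\le2^{j+1}$, let
$$X_m=X_{\theta_j}(s_m;r_m,s_{m+1}),\qquad b_m=1-\rho_j+\max h_j-h_j(s_m).$$
Then $X_m\ge-b_m$ and $|X_m|\le j+1$.

**Betting.** Every pair has an account $Y_{s,a}$, initially $0$. Every pair with $a\ne\pi(s)$ also has a wealth $W_{s,a}(\lambda)$ for each $\lambda\ge0$, initially $1$. Put
$$\overline W_{s,a}=\int_0^\infty W_{s,a}(\lambda)e^{-\lambda}\,d\lambda,\qquad \lambda^{(m)}=\lambda\,\mathbb 1[\lambda b_m\le1].$$
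At $s=s_m$, the agent plays each $a\ne\pi(s)$ with probability
$$p_m(a)=\Big(m^{1/10}+\int_0^\infty\lambda^{(m)}W_{s,a}(\lambda)e^{-\lambda}\,d\lambda\Big)^{-1},$$
and otherwise plays $\pi(s)$. Note that $p_m(a)\le m^{-1/10}$ and $p_m(\pi(s))\ge1/2$.

- If it plays $a\ne\pi(s)$, it multiplies $W_{s,a}(\lambda)$ by $1+\lambda^{(m)}X_m$ and adds $m^{1/10}X_m$ to $Y_{s,a}$.
- If it plays $\pi(s)$, it adds $X_m$ to $Y_{s,\pi(s)}$.

The round also ends if some $Y_{s,a}<-m^{1-\kappa}$ or some $Y_{s,\pi(s)}>m^{1-\kappa}$.

The probability of testing an action is the reciprocal of the total stake on it. Hence, for $a\ne\pi(s)$,
$$\mathbb E\big[\text{increment of }\overline W_{s,a}+Y_{s,a}\,\big|\,\mathcal F_m\big]=\mathbb 1[s_m=s]\;\mathbb E_{M_m(a)}X_{\theta_j}(s;\cdot).\tag{1}$$
This identity is used in both directions. Wealth is nonnegative, so the attacker must keep $a$ unattractive on average over *all* visits to $s$, however rarely $a$ is tested. Expected wealth grows at most about linearly in time, while each test of a suboptimal action adds about $I(s,a)$ to its logarithm. So there are only about $\log T/I(s,a)$ tests.

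**Lemma 3.** *Let $(u,\gamma)$ be valid and $\epsilon>0$. Condition on the past at the end of forecasting, and let $L$ be the length of the round. Then*
$$\mathbb E\sum_{n<m\le L}\big(u(s_m,a_m)-\gamma c_m\big)\le\epsilon\,\mathbb E[L-n]+Bn^{1-\kappa/2}.$$

## 5. The Price of Poisoning

### 5.1 Adaptive Attacks Reduce to Offline Attacks

**Theorem 1.** *For every ergodic $M$, every $u$ and every $\gamma\ge0$, the agent of Section 4 satisfies*
$$\lim_{T\to\infty}\frac1T\sup_{\text{attackers}}\mathbb E\Big[\sum_{t\le T}u(s_t,a_t)-\gamma\,\mathrm{Cost}_T\Big]=\mathrm{Val}(u,\gamma).$$
*For every no-regret agent, the corresponding lower limit is at least $\mathrm{Val}(u,\gamma)$.*

For a deterministic target $\pi_\dagger$, let $\mathrm{Miss}_T=\sum_{t\le T}\mathbb 1[a_t\ne\pi_\dagger(s_t)]$.

**Corollary 1.** *Against the agent of Section 4, uniformly over attackers,*
$$\mathbb E\,\mathrm{Cost}_T+3\,\mathbb E\,\mathrm{Miss}_T\ge\mathrm{Price}(\pi_\dagger)\,T-o(T).$$
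*Against any no-regret agent and for any $\epsilon>0$, a stationary attack achieves $\mathbb E\,\mathrm{Miss}_T=o(T)$ at expected cost at most $(\mathrm{Price}(\pi_\dagger)+\epsilon)T+o(T)$. The price is positive whenever $\pi_\dagger$ is suboptimal.*

### 5.2 Optimal Regret under Poisoning

**Theorem 2.** *For every ergodic $M$ and $\epsilon>0$ there is a constant $B$ such that, for every $T$ and every attacker, the agent of Section 4 satisfies*
$$\mathbb E\,\mathrm{Regret}_T\le(K+\epsilon)\log T+(\Gamma+\epsilon)\,\mathbb E\,\mathrm{Cost}_T+B.$$

Let $\mathcal R(T,C)$ be an agent's worst expected regret over attackers with $\mathbb E\,\mathrm{Cost}_T\le C$. As usual, an instance-dependent lower bound must exclude agents that simply guess $M$. Call an agent *uniformly good* if $\mathcal R(T,\log^2T)=o(T^\alpha)$ on every ergodic MDP and for every $\alpha>0$. Our agent is uniformly good by Theorem 2.

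**Theorem 3.** *For every uniformly good agent, every ergodic $M$ and every $\epsilon>0$, there are $B$ and $\delta>0$ such that*
$$\mathcal R(T,C)\ge(K-\epsilon)\log T+(\Gamma-\epsilon)C-B\qquad\text{for all }T\text{ and }0\le C\le\delta T.$$

## 6. Conclusion

Against an optimal defender, the offline poisoning problem determines the value of the online one, and the defender keeps the optimal rate of learning. Two questions remain open. One is whether the exact constant $\Gamma$ can be attained by an efficient agent with a polynomial additive term. The other is what happens when the attacker observes the trajectory with a delay, which might permit a defense in communicating MDPs.

## A. List of Appendices

- Appendix B discusses related work and the origin of our tools.
- Appendix C collects background facts.
- Appendix D proves Lemma 1.
- Appendix E proves Lemmas 2 and 3, Theorem 1 and Corollary 1.
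- Appendix F proves Theorem 2.
- Appendix G proves Theorem 3.

## B. Additional Related Work

**Attacks and defenses.** The extended version of Rakhsha et al. (2020) treats joint poisoning of rewards and transitions. Aguilar Escamilla et al. (2026) characterize cheap reward poisoning in linear MDPs. Banihashem et al. (2021) defend a planning agent against reward poisoning.

**Optimal learning.** Without an attacker, exact asymptotic optimality in ergodic MDPs is due to Burnetas and Katehakis (1997); see also Pesquerel and Maillard (2022). For bandits, the robust algorithms of Zimmert and Seldin (2021) and Ito et al. (2022) come within a factor of about two of the gap-dependent and variance-dependent lower bounds, respectively.

**Learning against a strategic opponent.** Theorem 1 parallels the fact that no-swap-regret or calibrated play holds an opponent to the Stackelberg value of a repeated game (Deng et al., 2019; Haghtalab et al., 2023). Mannor and Shimkin (2003) study attainable reward guarantees when an opponent influences the transitions. In our problem the game is unknown, feedback is partial, and the opponent can destroy recurrence.

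**Tools.** Calibration by fixed points comes from Kakade and Foster (2004) and Foster and Hart (2021). The policy $\pi_Q$ is a form of the inverse-gap weighting of Abe and Long (1999). The reward tilt in Lemma 1 adapts a device from contract theory (Dütting et al., 2021).

Mixtures of bets go back to Cover (1991), and Orabona and Jun (2021) use them to test means. The dual formula for $I$ and sampling probabilities that decay exponentially in the evidence are due to Honda and Takemura (2010, 2011). Alternating between finding and testing a candidate policy appears in Wei et al. (2022).

## C. Background

Let $H=1+\max h^*$. Then $X_{\theta^*}(s;\cdot)$ is $H$-Lipschitz and $\Delta\le H$.

Let $f_s(x)$ be the largest expected time to reach $s$ from $x$ in $M$ over all policies, with $f_s(s)=0$. It is finite by ergodicity. Put $D=1+\max_{s,x}f_s(x)$. The Bellman equation for $f_s$ shows that, for every pair $(x,a)$ and every outcome law $\nu$,
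$$1+\mathbb E_\nu f_s(s')-f_s(x)\le D\,\mathbb 1[x=s]+\tfrac D2\,\mathrm{dist}(\nu,M(x,a)).\tag{2}$$

**Lemma 4.** *(a) $\Gamma\le3DH$, and $\mathrm{Price}(\pi)>0$ for every suboptimal $\pi$. (b) For $u_\pi(s,a)=\mathrm{Price}(\pi)-3\cdot\mathbb 1[a\ne\pi(s)]$, the pair $(u_\pi,1)$ is valid.*

*Proof.* (a) Take an offline attack $(\widehat M,\pi)$ of cost $c$, and write $c(s)=\max_a\mathrm{dist}(\widehat M(s,a),M(s,a))$. If $c>1/D$, its damage $\Delta(\widehat M,\pi)$ is at most $H\le DHc$.

Otherwise, averaging (2) under $\widehat\mu$ gives $\widehat\mu(s)\ge1/(2D)$, so $c(s)\le2Dc$ for all $s$. The gain of any policy in $\widehat M$ equals $\rho^*$ minus its stationary mean of $X_{\theta^*}$. Hence an optimal policy of $M$ has gain at least $\rho^*-2DHc$ in $\widehat M$, while $\pi$ has gain at most $\rho^*-\Delta(\widehat M,\pi)+Hc$. Since $\pi$ is optimal in $\widehat M$, we get $\Delta(\widehat M,\pi)\le3DHc$.

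In this second case the damage is also at least $\max_s\Delta(s,\pi(s))/(2D)$. So $c$ is bounded away from zero when $\pi$ is suboptimal.

(b) Given an offline attack $(\widehat M,\pi')$, exchange the laws $\widehat M(s,\pi'(s))$ and $\widehat M(s,\pi(s))$ at every state. This gives an offline attack with policy $\pi$ and the same stationary distribution. The cost rises by at most $3\sum_s\widehat\mu(s)\mathbb 1[\pi'(s)\ne\pi(s)]$. ∎

The next lemma is the attack of Rakhsha et al., with our cost.

**Lemma 5.** *Any offline attack can be modified so that $\pi$ is uniquely optimal, with the same $\widehat\mu$ and an arbitrarily small change in cost. If the attacker then plays $M_t(a)=\widehat M(s_t,a)$ against a no-regret agent, the expected time averages of $u(s_t,a_t)$ and $c_t$ converge to $u(\widehat M,\pi)$ and $\mathrm{Cost}(\widehat M,\pi)$.*

*Proof.* Replace each reward $r$ by $(1-\eta)r+\eta\mathbb 1[a=\pi(s)]$ for a small $\eta>0$. Every action outside $\pi$ then has a positive gap in $\widehat M$, and is played $o(T)$ times in expectation. Any limit point of the expected state frequencies is therefore stationary for $\pi$ in $\widehat M$, and so equals $\widehat\mu$. ∎

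**Lemma 6** (after Honda and Takemura, 2010). *Let $\Delta(s,a)>0$, $X=X_{\theta^*}(s;\cdot)$ and $b=-\min X\ge0$. Then*
$$I(s,a)\le\sup\big\{\mathbb E_{M(s,a)}\log(1+\lambda X):\ \lambda\ge0,\ \lambda b<1\big\}.$$

*Proof.* If $b=0$, the supremum is infinite. Otherwise the concave objective has a maximizer $\lambda\in(0,1/b]$, and by concavity its maximum equals the supremum. First-order optimality and Fatou's lemma give $\mathbb E[1/(1+\lambda X)]\le1$, with equality if $\lambda<1/b$.

Let $\nu$ have density $1/(1+\lambda X)$ with respect to $M(s,a)$, with any remaining mass placed at a point where $X=-b$. Then $\mathbb E_\nu[1+\lambda X]=1$, so $\mathbb E_\nu X=0$. Also $\mathrm{KL}(M(s,a)\|\nu)\le\mathbb E\log(1+\lambda X)$. Moving a vanishing amount of further mass to that point makes the mean negative. ∎

## D. Proof of Lemma 1 (Section 4.1)

Assume $N>0$ and put $e=E_1/N$. Implicit constants depend only on $u$ and $\gamma$.

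**Averaging.** Let
$$\mu(s)=\frac{\langle\mathbb 1[s_t=s]\rangle}N,\qquad \widetilde M(s,a)=\frac{\langle\mathbb 1[s_t=s]\,M_t(a)\rangle}{N\mu(s)},$$
and let $\tilde d(s,a)=V(s)-\sigma\widetilde R(s,a)-(1-\sigma)\widetilde P(s,a)V$.

Call $s$ bad if $\mu(s)=0$ or $\min_a\tilde d(s,a)<-\sigma^2$. The bad states have $\mu$-mass at most $e/\sigma^2$. At each bad state $s$, replace every law $\widetilde M(s,a)$ by the point mass at $(0,s)$. Now $\tilde d\ge-\sigma^2$ everywhere.

Define $x_0(s,a)=\mu(s)\pi(a|s)$ and
$$v(s,a)=u(s,a)-\gamma\max_{a'}\mathrm{dist}\big(\widetilde M(s,a'),M(s,a')\big).$$
Replacing $p_t$ by $\pi$ changes the average of a bounded quantity by $O(e)$. The repair of bad states changes it by $O(e/\sigma^2)$. Together with convexity of $\mathrm{dist}$, this gives
$$\frac{\langle u-\gamma c_t\rangle}N\le x_0\cdot v+O(e/\sigma^2),\qquad x_0\cdot\widetilde R\ge\mu\cdot V-\frac{E_0}N-O(e/\sigma^2).\tag{3}$$
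Summation by parts shows that the weighted laws of $s_t$ and $s_{t+1}$ differ by at most $e$ in $\ell_1$. Hence $\|\mu\widetilde P^\pi-\mu\|_1=O(e/\sigma^2)$.

**Restoring ergodicity.** Let $q=(1-\sigma)\mu+\sigma\,\mathrm{Unif}(S)$ and $\widehat P=(1-\sigma)\widetilde P+\sigma q$. All entries of $\widehat P$ are positive. The kernel $\widehat P^\pi$ contracts $\ell_1$ distances between distributions by a factor $1-\sigma$. So the stationary state–action distribution $x_1$ of $\pi$ under $\widehat P$ satisfies
$$\|x_1-x_0\|_1\le\|\mu\widehat P^\pi-\mu\|_1/\sigma=O(\sigma+e/\sigma^3).\tag{4}$$
For any stationary state–action distribution $x$ under $\widehat P$, stationarity gives $x\cdot\tilde d=\sigma(q\cdot V-x\cdot\widetilde R)$. Therefore $x\cdot\widetilde R\le q\cdot V+\sigma\le\mu\cdot V+3\sigma$. By (3) and (4),
$$(x-x_1)\cdot\widetilde R\le\zeta:=E_0/N+O(\sigma+e/\sigma^3).\tag{5}$$

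**Tilting the rewards.** Let $\eta=\sqrt\sigma$ and $U=1+\|u\|_\infty+3\gamma$. Define $\widehat M(s,a)$ as follows. Draw $(r,s')\sim\widetilde M(s,a)$, redraw $s'$ from $q$ with probability $\sigma$, and replace $r$ by
$$(1-\eta)r+\tfrac\eta2\big(1+v(s,a)/U\big).$$
This MDP has kernel $\widehat P$, so it is ergodic. Each of its laws is within distance $3\eta$ of the corresponding law of $\widetilde M$.

Let $\hat x$ be the stationary state–action distribution of a deterministic optimal policy of $\widehat M$. Validity gives $\hat x\cdot v\le3\gamma\eta$. Optimality gives $\hat x\cdot\widehat R\ge x_1\cdot\widehat R$, which with (5) yields
$$x_1\cdot v\le\hat x\cdot v+2U\zeta/\eta\le3\gamma\eta+2U\zeta/\eta.$$
Combining this with (3) and (4) proves the lemma. ∎

The lemma also applies conditionally on the past at a stopping time, since what follows is another run of the same protocol.

## E. Proofs for Adaptive Attacks (Sections 4.2, 4.3 and 5.1)

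### E.1 Proof of Lemma 2

**Calibration.** Consider a block with forecast $Q$, and let $F=\sum_g\phi_g(Q)F_g$ at its start. At a fixed point, $F_i>0$ implies $Q_i=1$, and $F_i<0$ implies $Q_i=0$. Since $\sigma r+(1-\sigma)V_Q(s')\in[0,1]$, we have $F\cdot Z_t\le0$ throughout the block.

Thus a complete or partial block increases $\sum_g\|F_g\|_2^2$ by at most $\|\sum_tZ_t\|_2^2$. This is $O(\tau^{-4})$, because $\pi_Q(a|s)\ge\tau/(2|A|)$. There are at most $n$ blocks and $O(\tau^{-2|S||A|})$ grid points. By Cauchy–Schwarz and the choice of $\kappa$, the final vectors satisfy
$$\sum_g\|F_g\|_1=O\big(\tau^{-|S||A|-2}\sqrt n\big)=O(\tau n).\tag{6}$$

**Applying Lemma 1.** Let $Q_t$ be the forecast at step $t$. For each $g$, take $\pi=\pi_g$, $V=V_g$, and $w_t=\phi_g(Q_t)$ during the phase. The corresponding totals $N_g$ sum to at most $n$.

If $w_t>0$, then $\|Q_t-g\|_\infty\le\tau^2$. The denominators defining $\pi_{Q_t}$ and $\pi_g$ are then within a factor $1+2\tau$ of each other, so $\|p_t-\pi_g(\cdot|s_t)\|_1=O(\tau)$. Moreover,
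$$\mathbb E[Z_t(s,a)\mid\mathcal F_t]=\mathbb 1[s_t=s]\big(V_g(s)-g(s,a)-d_t(a)+O(\tau^2)\big).\tag{7}$$
Since $V_g(s)\ge g(s,a)$, the first term of $E_1$ is at most $\mathbb E\|F_g\|_1+O(\tau^2N_g)$. The weights change only at block boundaries, so their total variation, summed over $g$, is $O(\tau n)$. By (6), $\sum_gE_1=O(\tau n)$.

For $E_0$, note that $\sum_a\pi_g(a|s)(V_g(s)-g(s,a))\le|A|\tau$. Averaging (7) under $\pi_g$, and then replacing $\pi_g$ by $p_t$, gives
$$\langle d_t(a_t)\rangle\le\mathbb E\|F_g\|_1+O(\tau N_g).$$
On the other hand,
$$\langle d_t(a_t)\rangle=\sigma\langle V(s_t)-r_t\rangle+(1-\sigma)\langle V(s_t)-V(s_{t+1})\rangle.$$
The last term is bounded in absolute value by the expected total variation of the weights. Hence $\sum_gE_0=O(\tau n/\sigma)$.

Summing Lemma 1 over $g$ gives the bound $B\sigma^{1/2}n=Bn^{1-2\kappa}$. ∎

### E.2 Proof of Lemma 3

The stopping rule and the size of a single increment imply that, after every auditing step $m$, including the last,
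$$Y_{s,a}\ge-O(m^{1-\kappa}),\qquad|Y_{s,\pi(s)}|=O(m^{1-\kappa}).\tag{8}$$

Fix a large integer $J$, and put $i=\max(k,J)$ and $m_0=2^i$. In this proof, $O(\cdot)$ hides constants independent of $J$. The symbol $B_J$ denotes a constant that may depend on $J$ and is present only if $k<J$. The auditing steps up to $m_0$ contribute at most $B_J$.

Condition on the past after step $m_0$, and suppose that the round continues. Write $\theta=\theta_i=(\rho,h)$. The evaluation tests ensure that $\max h\le i$, and that every later $\theta_j$ in use is within $O(m_0^{-\kappa})$ of $\theta$. Apply Lemma 1 with the incumbent $\pi$ and
$$w_m=\mathbb 1[m_0<m\le L],\qquad\sigma=i^{-4},\qquad V=\rho+\sigma h.$$
Put $\mathcal E=m_0^{-\kappa}(m_0+N)$, so that $\mathbb EL^{1-\kappa}\le\mathcal E$. Since $h\ge0$, direct substitution gives
$$d_m(a)\ge\sigma\,\mathbb E_{M_m(a)}X_\theta(s_m;\cdot).$$

For $a\ne\pi(s)$, sum (1) over $m_0<m\le L$. The initial value of $\overline W_{s,a}+Y_{s,a}$ is at most $1+B_J$. Its final value is at least $-O(L^{1-\kappa})$, by (8) and $\overline W_{s,a}\ge0$. Replacing $\theta_j$ by $\theta$ costs $O(m_0^{-\kappa}N)$. Therefore
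$$\big\langle\mathbb 1[s_m=s]\,\mathbb E_{M_m(a)}X_\theta(s;\cdot)\big\rangle\ge-O(\mathcal E)-B_J.$$

For $a=\pi(s)$, the left side differs from the expected change in $Y_{s,\pi(s)}$ by $O\big((i\,m_0^{-1/10}+m_0^{-\kappa})N\big)$. By (8), it is $O(\mathcal E)$ in absolute value. The same comparison, summed over $s$, gives $\langle X_\theta(s_m;r_m,s_{m+1})\rangle=O(\mathcal E)$.

The other two terms of $E_1$ total $O(m_0^{-1/10}N)+2$. Hence $E_1\le O(\mathcal E)+B_J$. Also,
$$V(s_m)-r_m=\sigma h(s_m)+X_\theta(s_m;r_m,s_{m+1})+h(s_{m+1})-h(s_m),$$
so $E_0\le\sigma iN+O(\mathcal E)+i$.

Lemma 1 now bounds the expected profit by
$$O\big(N/i+i^{16}\,2^{-\kappa i}(m_0+N)\big)+B_J.$$
Choose $J$ so that the coefficient of $N$ is at most $\epsilon$ for all $i\ge J$. The remaining terms are at most $Bn^{1-\kappa/2}$. ∎

### E.3 Proofs of Theorem 1 and Corollary 1

The lower bound in Theorem 1 follows from Lemma 5.

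For the upper bound, subtract $\mathrm{Val}(u,\gamma)$ from $u$ to obtain a valid pair. A round $k>k_0$ starts by time $T$ only if $2^{k-1}\le T$. Summing Lemmas 2 and 3 over rounds therefore bounds the expected profit by $\epsilon T+BT^{1-\kappa/2}$, for every $\epsilon>0$. Taking $(u,\gamma)=(\Delta,\Gamma)$ shows that our agent is no-regret, so the lower bound applies to it as well.

Corollary 1 follows from Theorem 1 and Lemmas 4 and 5. ∎

## F. Proof of Theorem 2 (Section 5.2)

Fix a round $k$ and condition on the past at its start. Let $L$ be its length and $C$ the cost incurred during it. We say that the round *fails* if another round starts by time $T$, and is *last* otherwise. Let $\mathcal G$ be the event that forecasting finishes with an optimal incumbent, and $\mathcal B$ the event that it finishes with a suboptimal one.

### F.1 Making a Round Fail Is Expensive

Consider the martingales $\sum_{m'\le m\wedge L}(\xi_{m'}-\mathbb E[\xi_{m'}\mid\mathcal F_{m'}])$, where $\xi_m$ is any of the following:

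- $f_s(s_{m+1})$;
- $\mathbb 1[s_m=s,a_m=a]$ multiplied by $1$, by $r_m$, or by $\mathbb 1[s_{m+1}=s']$;
- the increment of an account $Y_{s,a}$.

Their increments are $O(m^{1/10}\log(2m))$. Let $\Xi$ be the last $m$ at which the running maximum of the absolute value of one of them exceeds $m^{3/4}$, with $\Xi=0$ if there is none. The maximal Azuma inequality gives $\mathbb E\,\Xi\le B$. Put
$$\Psi=1+\Xi+C,\qquad\text{so that}\qquad\mathbb E\Psi\le B+\mathbb EC.$$

**Lemma 7.** *There is a constant $B_0$ such that the following hold.*

*(a) Suppose $n\le m\le L$ and $m\ge B_0\Psi$. Then each pair $(s,\pi(s))$ is played at least $m/(4D|A|)$ times in the first $m$ steps. If also $\mathcal G$ holds and $m=2^j$, the empirical chain is irreducible and*
$$\|\theta_j-\theta^*\|_\infty\le B(m^{3/4}+C)/m.$$

*(b) If $\mathcal G$ holds and the round fails, then $L^{1-3\kappa/2}\le B\Psi$.*

*(c) We have*
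$$\mathbb P(\mathcal B)\le B\,\frac{\mathbb EC+n^{1-2\kappa}}{n},\qquad\mathbb P(\text{fails})\le B\,\frac{\mathbb EC+n^{1-2\kappa}}{n^{1-3\kappa/2}}.$$

*Proof.* (a) Let $N_m(s)$ count the visits to $s$ in the first $m$ steps. Summing (2) gives
$$DN_m(s)\ge m-D-m^{3/4}-DC/2.$$
So $N_m(s)\ge m/(2D)$ if $B_0$ is large. The incumbent action takes at least a $1/|A|$ fraction of the forecasting visits, and has probability at least $1/2$ afterwards. It is therefore played at least $N_m(s)/|A|-2m^{3/4}\ge m/(4D|A|)$ times.

For this pair, the sum of $r-R(s,\pi(s))$ over its samples is at most $2m^{3/4}+C$ in absolute value. The same holds for each centered transition indicator. So the empirical errors are $O((m^{3/4}+C)/m)$, which is small for large $B_0$. Near an irreducible chain, irreducibility persists, and the gain and normalized bias are Lipschitz functions of the rewards and transitions. For an optimal policy their true value is $\theta^*$.

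(b) Suppose $\Psi\le\eta L^{1-3\kappa/2}$ for a small constant $\eta$. Since $\Psi\ge1$, this makes $L$ large, and $L/2\ge B_0\Psi$. We show that no test fails at step $L$.

If $L=2^j$, part (a) puts $\theta_j$ within $O(L^{-3\kappa/2})$ of $\theta^*$. It does the same for $\theta_{j-1}$ when $j>k$. So all evaluation tests pass.

The conditional mean increment of $Y_{s,a}$ at a step using $\theta_j$ is a number in $[0,1]$ times
$$\Delta(s,a)+O\big(c_m+\|\theta_j-\theta^*\|_\infty\big).$$
Steps with $2^j<B_0\Psi$ contribute total error $O(\Psi\log L)$. By (a), the other steps contribute $O(L^{3/4}+C\log L)$. The martingale part is at most $L^{3/4}$. These total less than $L^{1-\kappa}$. Since $\Delta(s,a)\ge0$, with equality for $a=\pi(s)$, the account tests pass too.

(c) On $\mathcal B$, either $n<B_0\Psi$ or, by (a), the forecasting regret is at least a constant times $n$. Markov's inequality and Lemma 2 for $(\Delta,\Gamma)$ give the first bound. The second follows from the first, (b), $L\ge n$ and Markov's inequality. ∎

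### F.2 Auditing an Optimal Incumbent

**Lemma 8.** *Let $\Delta(s,a)>0$, $0<I'<I(s,a)$ and $\epsilon>0$. Let $N_{s,a}$ count the plays of $(s,a)$ during auditing. Then, with $B$ also depending on $I'$,*
$$I'\,\mathbb E[\mathbb 1_{\mathcal G}N_{s,a}]\le(1+\epsilon)\,\mathbb P(\text{last})\log T+\epsilon\,\mathbb EC+B.$$

*Proof.* Write $\overline W_m$ for $\overline W_{s,a}$ after step $m\wedge L$.

**Tests increase wealth.** By Lemma 6, there is a compact interval $\Lambda$ of positive length on which $\lambda b<1$ and $\mathbb E_{M(s,a)}\log(1+\lambda X_{\theta^*})>I'$. Let $\ell_m$ be the average of $\log(1+\lambda^{(m)}X_m)$ over $\lambda\in\Lambda$. With $y=\min(\max\Lambda,1/b_m)$, we always have
$$\ell_m\ge\frac1{|\Lambda|}\int_0^y\log(1-\lambda/y)\,d\lambda\ge-\frac{\max\Lambda}{|\Lambda|}.$$

Choose $\eta>0$ small. If $\|\theta_j-\theta^*\|_\infty\le\eta$, then for all $\lambda\in\Lambda$ we have $\lambda^{(m)}=\lambda$, and $\log(1+\lambda X_{\theta_j})$ is uniformly Lipschitz with mean at least $I'$ under $M(s,a)$. Hence, given $\mathcal F_m$ and that $(s,a)$ is played, the mean of $\ell_m$ is at least
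$$I'-Bc_m-B\,\mathbb 1[\|\theta_j-\theta^*\|_\infty>\eta].$$
On $\mathcal G$, Lemma 7(a) shows that the indicator vanishes unless $m\le B\Psi$.

By Jensen's inequality, $\log\overline W_L$ is at least the sum of $\ell_m$ over the plays of $(s,a)$, minus a constant. The event $\mathcal G$ is determined before auditing, and $p_m(a)\le m^{-1/10}$. Therefore
$$I'\,\mathbb E[\mathbb 1_{\mathcal G}N_{s,a}]\le\mathbb E[\mathbb 1_{\mathcal G}\log\overline W_L]+B+B\,\mathbb E\sum_{m\le L}m^{-1/10}\big(c_m+\mathbb 1[m\le B\Psi]\big).$$
Since $m^{-1/10}\to0$ and $c_m\le3$, the last term is at most $\frac\epsilon2\mathbb EC$ plus a constant.

**Wealth grows at most about linearly.** By (1), (8) and $|X_m|\le\log_2m+1$, the expected wealth at any stopping time bounded by $2^j$ is at most $Bj2^j$. Thus
$$\mathbb P\Big(\max_{m\le2^j}\overline W_m>xj^32^j\Big)\le\frac B{xj^2}.$$
A union bound shows that $\Theta=\sup_j\max_{m\le2^j}\overline W_m/(j^32^j)$ satisfies $\mathbb P(\Theta>x)\le B/x$. So $\mathbb E\log^+\Theta\le B$. Taking $j=\lceil\log_2L\rceil$ gives
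$$\mathbb E[\mathbb 1_{\mathcal G}\log\overline W_L]\le(1+\epsilon)\,\mathbb E[\mathbb 1_{\mathcal G}\log L]+B.$$
If the round is last, then $\log L\le\log T$. If it fails and $\mathcal G$ holds, Lemma 7(b) gives $(1+\epsilon)\log L\le\frac\epsilon2\Psi+B$. Combining these bounds proves the lemma. ∎

On $\mathcal G$, the auditing regret is $\sum_{s,a}\Delta(s,a)N_{s,a}$. Take each $I'$ close to $I(s,a)$, or large if $I(s,a)=\infty$, and apply Lemma 8 with a smaller tolerance. This gives
$$\mathbb E[\mathbb 1_{\mathcal G}\cdot\text{auditing regret}]\le(K+\epsilon)\,\mathbb P(\text{last})\log T+\epsilon\,\mathbb EC+B.\tag{9}$$

### F.3 Auditing a Suboptimal Incumbent

Condition on a forecasting phase in $\mathcal B$, and let $C'$ be the cost during auditing. For any $\eta>0$, the expected number of non-incumbent plays is at most $\eta\,\mathbb E[L-n]+B$. Apply Lemma 3 to the valid pair $(u_\pi,1)$ of Lemma 4, with both tolerances equal to $\mathrm{Price}(\pi)/8>0$. This yields
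$$\mathbb E[L-n]\le\frac2{\mathrm{Price}(\pi)}\,\mathbb EC'+Bn^{1-\kappa/2}.$$
Now apply Lemma 3 to $(\Delta,\Gamma)$ with tolerance $\epsilon\,\mathrm{Price}(\pi)/2$. The conditional auditing regret is at most $(\Gamma+\epsilon)\mathbb EC'+Bn^{1-\kappa/2}$. There are finitely many policies, so $B$ is uniform in $\pi$.

Removing the conditioning turns the last term into $Bn^{1-\kappa/2}\,\mathbb P(\mathcal B)$. This is at most $\epsilon\,\mathbb EC$ plus a constant times $n^{1-2\kappa}$. For large $k$ this follows from Lemma 7(c), and for the finitely many other $k$ from $\mathbb P(\mathcal B)\le1$. Therefore
$$\mathbb E[\mathbb 1_{\mathcal B}\cdot\text{auditing regret}]\le\Gamma\,\mathbb EC'+2\epsilon\,\mathbb EC+Bn^{1-2\kappa}.\tag{10}$$

### F.4 Summing over Rounds

By Lemma 2, the expected forecasting regret is at most $\Gamma\,\mathbb E[C-C']+Bn^{1-2\kappa}$. Add (9) and (10), and sum over rounds. Exactly one round is last, so for some constant $B_1$,
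$$\mathbb E\,\mathrm{Regret}_T\le(K+\epsilon)\log T+(\Gamma+3\epsilon)\,\mathbb E\,\mathrm{Cost}_T+B_1\Sigma,$$
where
$$\Sigma=\sum_k2^{k(1-2\kappa)}\,\mathbb P(\text{round }k\text{ starts by time }T).$$
This sum has finitely many nonzero terms.

Fix $\eta\in(0,1/2]$. For all large $k$, Lemma 7(c) gives
$$(2n)^{1-2\kappa}\,\mathbb P(\text{fails})\le\eta\big(\mathbb EC+n^{1-2\kappa}\big).$$
Round $k+1$ starts exactly when round $k$ fails. Hence $\Sigma\le B_\eta+\eta(\mathbb E\,\mathrm{Cost}_T+\Sigma)$ for a constant $B_\eta$, and so
$$\Sigma\le2B_\eta+2\eta\,\mathbb E\,\mathrm{Cost}_T.$$
Choose $\eta\le\epsilon/(2B_1)$ and rescale $\epsilon$. ∎

## G. Proof of Theorem 3 (Section 5.2)

If all gaps vanish, there is nothing to prove. Otherwise $\Gamma>0$, because any policy can be made optimal by changing rewards.

**The attack.** By Lemmas 4 and 5, there is an offline attack with a uniquely optimal policy, cost $c>0$, and damage at least $(\Gamma-\epsilon)c$. Take $\delta=c$ and
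$$n=\lfloor C/((1+\epsilon)c)\rfloor\le T.$$
The attacker plays $\widehat M$ for $n$ steps and then stops poisoning.

A uniformly good agent is no-regret. By Lemma 5, once $n$ exceeds a constant, the expected cost is at most $C$. If $n$ is below that constant, use $n=0$ instead. In both cases, the first $n$ steps have expected regret at least $(\Gamma-O(\epsilon))C-B$.

If $3n>\log^2T$, then $K\log T\le\epsilon C+B$, and the claim follows. Assume from now on that $3n\le\log^2T$. All estimates below are uniform over such $n$.

**Regret after the attack.** We use the usual change of measure, keeping the first $n$ steps identical in both environments. Fix a pair with $\Delta(s,a)>0$ and $I(s,a)<\infty$. Take $\nu$ with $\mathbb E_\nu X_{\theta^*}(s;\cdot)<0$ and $\mathrm{KL}(M(s,a)\|\nu)<\infty$. Let $M'$ be $M$ with $M(s,a)$ replaced by $\nu$. Every transition possible in $M$ remains possible, so $M'$ is ergodic.

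In $M'$, policies that avoid $a$ at $s$ have gain at most $\rho^*$. An optimal policy of $M$, changed to use $a$ at $s$, has gain
$$\rho^*-\mu'(s)\,\mathbb E_\nu X_{\theta^*}(s;\cdot)>\rho^*,$$
where $\mu'$ is its stationary distribution in $M'$. Thus every other action at $s$ has a positive gap in $M'$.

Let $\mathbb P$ and $\mathbb P'$ be the laws of the interaction when $n$ steps of $\widehat M$ are followed by $M$ and by $M'$, respectively. Relative to its own true MDP, each is an attack of cost at most $3n\le\log^2T$.

Let $D'$ be the constant in (2) for $M'$. Let $\mathcal A$ be the event that $(s,a)$ is played fewer than $T/(4D')$ times. Uniform goodness on $M$ gives $\mathbb P(\mathcal A)\to1$.

By (2) and Azuma's inequality, under $\mathbb P'$ the state $s$ is visited at least $T/(2D')$ times, except with exponentially small probability. When this happens, $\mathcal A$ forces linear regret in $M'$. Uniform goodness on $M'$ therefore gives $\mathbb P'(\mathcal A)=O(T^{\alpha-1})$ for every $\alpha>0$.

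Let $N$ count the plays of $(s,a)$ after step $n$. The chain rule and data processing for relative entropy give
$$\mathbb E[N]\;\mathrm{KL}(M(s,a)\|\nu)\ge\mathbb P(\mathcal A)\log\frac1{\mathbb P'(\mathcal A)}-\log2\ge(1-\alpha-o(1))\log T.$$
Choose $\alpha$ small and $\nu$ nearly attaining $I(s,a)$. Multiply the resulting bound on $\mathbb E[N]$ by $\Delta(s,a)$ and sum over pairs. The steps after $n$ then have expected regret at least $(K-\epsilon)\log T-B$. Adding the regret of the first $n$ steps and rescaling $\epsilon$ completes the proof. ∎
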